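# Sharp Worst-Case Convergence Rates of the Projection Neural Network for Pseudoconvex Optimization With Bounded Strongly Pseudomonotone Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hu and Wang showed that the projection neural network approaches the minimizer at the rate $O(t^{-1/2})$ when the gradient is bounded and strongly pseudomonotone on the feasible set. This paper determines how far that estimate can be improved. Let $M$ be the gradient bound, $\gamma$ the modulus, and $\lambda$ the time scale of the network. For feasible initial states and large $t$, the worst-case distance to the minimizer, over all such problems in all dimensions, has exact order $M\ln(\lambda t)/(\gamma\lambda t)$. The constants are absolute for every fixed step parameter. The lower bound is attained by smooth problems on polytopes, chosen according to $t$. Examples on boxes show that the worst-case objective error has exact order $M^2/(\gamma\lambda t)$. They also show that Hu and Wang's exponential rate under a quadratic upper bound is optimal up to an absolute factor when the constant in that bound is large. Finally, in each fixed dimension $5p+7$, $p\ge1$, the worst-case distance is at least of order $t^{-1-5/p}$.

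**Index Terms**—Convergence rate, lower bound, projection neural network, pseudoconvex optimization, strong pseudomonotonicity.

## I. INTRODUCTION

PSEUDOCONVEX OPTIMIZATION covers many fractional programs and shares with convex optimization the property that stationary points are global minimizers. The projection neural network [2] solves such problems in continuous time with a single layer of neurons. Since it is intended for real-time use, one wants to know its accuracy at a given time from a few constants of the problem.

For convex objectives, the objective error is $O(1/t)$ [3], [4], and convergence is exponential under positive definiteness or quadratic growth [5], [6]. Hu and Wang [1] extended the network to pseudoconvex objectives. For a bounded strongly pseudomonotone gradient, they bounded the distance to the solution by $O(t^{-1/2})$. This estimate holds for every step parameter and involves neither the dimension nor a Lipschitz constant of the gradient.

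Later results concern neighboring settings. Ha, Strodiot, and Vuong [7] obtained exponential stability under conditions involving a Lipschitz constant. Without such a constant, the *unconstrained* gradient flow of a strongly quasiconvex function converges exponentially [8], [9], and the discrete projection method with diminishing steps has error $O(\sqrt{\ln k/k})$ [10]. We know of no improvement of the estimate in [1] under its own hypotheses, and of no lower bound for it.

These results suggest a uniform exponential estimate. We show that there is none, and that the worst-case distance has order $\ln t/t$.

Several ideas used here have precedents. The Lyapunov function comes from [1], [3], [4]. Comparison with a late iterate is used for subgradient methods in [11], and a logarithmic loss in their final objective value is proved in [12]. Using a new coordinate at each stage is customary in lower bounds [13]. Building smooth counterexamples from nested sublevel sets is the approach of [14].

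Section II gives the formulation, and Section III proves the upper bounds. Section IV constructs smooth problems with prescribed trajectories. Section V uses them to prove the lower bounds, and Section VI concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\Omega\subset R^n$ be nonempty, compact, and convex, with Euclidean projection $P_\Omega$. The projection neural network for minimizing $f$ over $\Omega$ is
$$\dot x=\lambda\{-x+P_\Omega(x-\alpha\nabla f(x))\},\qquad \alpha,\lambda>0. \tag{1}$$
We always take $x(0)\in\Omega$, so that $x(t)\in\Omega$ for all $t\ge0$ [1, Lemma 3].

*Definition 1:* A mapping $F$ is strongly pseudomonotone on $\Omega$ with modulus $\gamma>0$ if, for all $x,y\in\Omega$,
$$F(x)^T(y-x)\ge0\implies F(y)^T(y-x)\ge\gamma\|y-x\|^2 .$$

*Definition 2:* The class $\mathcal P(\gamma,M)$ consists of all pairs $(f,\Omega)$, in any dimension, such that $f$ is $C^2$ near $\Omega$, $\nabla f$ is strongly pseudomonotone on $\Omega$ with modulus $\gamma$, and $\|\nabla f\|\le M$ on $\Omega$.

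For such a problem, a minimizer $x^*$ satisfies
$$\nabla f(x)^T(x-x^*)\ge\gamma\|x-x^*\|^2\quad\forall x\in\Omega. \tag{2}$$
Hence $x^*$ is unique and $\|x-x^*\|\le M/\gamma$ on $\Omega$. In particular, compactness of $\Omega$ is implied by the hypotheses of [1, Corollary 2]. For fixed $\alpha,\lambda,\gamma,M$, define
$$E_x(t)=\sup\|x(t)-x^*\|,\qquad E_f(t)=\sup\{f(x(t))-f(x^*)\},$$
where the suprema run over $\mathcal P(\gamma,M)$ and $x(0)\in\Omega$.

Throughout, $\kappa=\alpha\gamma$. The proofs use the normalized network
$$\dot x=d(x,\nabla f(x)),\qquad d(x,g)=P_\Omega(x-g)-x. \tag{3}$$
The following reversible scaling is verified by substitution.

*Lemma 1:* Let $x(\cdot)$ solve (3) for $(f,\Omega)\in\mathcal P(\kappa,M_0)$, and let $\rho=\alpha M/M_0$. Then $(\rho^2f(\cdot/\rho)/\alpha,\ \rho\Omega)\in\mathcal P(\gamma,M)$, and $\rho x(\lambda t)$ solves (1) for this problem.

The next lemma is a rearrangement of the projection inequality $(d+g)^T(w-x-d)\ge0$.

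*Lemma 2:* For $x,w\in\Omega$ and $d=d(x,g)$,
$$(g+x-w)^Td\le-\|d\|^2-g^T(x-w). \tag{4}$$
Taking $w=x$ gives $\frac{d}{dt}f(x)\le-\|\dot x\|^2$ along (3).

## III. UPPER BOUNDS

### A. Existing Rate Estimates

Two estimates are given in [1] for a strongly pseudomonotone gradient.

- If the gradient is bounded, then $\|x(t)-x^*\|\le(a+bt)^{-1/2}$ [1, Corollary 2]. The proof allows $a,b>0$ to depend only on $\alpha,\lambda,\gamma,M$. Thus $E_x(t)=O(t^{-1/2})$.
- If $f(x)-f(x^*)\le\delta\|x-x^*\|^2$ on $\Omega$, then the distance to $x^*$ decays exponentially at the rate $\alpha\gamma\lambda/(1+2\alpha\delta)$ [1, Theorem 3].

*Remark 1:* The value of the first estimate lies in its uniformity. Consider (3) with $x^*=0$, $f(0)=0$, and $V=f+\|x\|^2/2$. By (4), $\dot V\le-\nabla f(x)^Tx$. If $\nabla f$ is $L$-Lipschitz, then $f(x)\le\nabla f(x)^Tx+L\|x\|^2/2$, so (2) gives exponential decay at a rate depending on $L$. Smooth worst-case examples must therefore depend on $t$. If $f$ is $\kappa$-strongly convex, then $\dot V\le-\min(1,\kappa)V$ regardless of $L$.

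### B. An Improved Estimate

*Lemma 3:* Let $(f,\Omega)\in\mathcal P(\kappa,1)$, and let $x,z\in\Omega$ with $f(z)<f(x)$. Then
$$\nabla f(x)^T(x-z)\ge\kappa\|x-z\|\,(f(x)-f(z)).$$

*Proof:* Let $w$ minimize $f$ on the segment $[x,z]$. Then $w\ne x$ and $\nabla f(w)^T(x-w)\ge0$, so $\nabla f(x)^T(x-w)\ge\kappa\|x-w\|^2$. Multiply by $\|x-z\|/\|x-w\|$ and use $\|x-w\|\ge f(x)-f(w)\ge f(x)-f(z)$. □

*Theorem 1:* If $\lambda t$ exceeds a threshold depending only on $\kappa$, then
$$E_x(t)\le\frac{9M\ln(\lambda t)}{\gamma\lambda t},\qquad E_f(t)\le\frac{2M^2}{\gamma\lambda t}.$$

*Proof:* By Lemma 1, it suffices to treat (3) on $\mathcal P(\kappa,1)$, with $x^*=0$ and $f(0)=0$. Then $0\le f(x)\le\|x\|\le1/\kappa$.

Fix $T$ with $R=\|x(T)\|>0$. Put $z=x(T)/2$ and $\Delta(t)=f(x(t))-f(z)$. Since $f(x(t))$ is nonincreasing, integrating (2) from $z$ to $x(T)$ gives
$$3\kappa R^2/8\le\Delta(t)\le\|x(t)\|,\qquad 0\le t\le T.$$
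Consider
$$U=2\Delta+\tfrac12\|x-z\|^2+\tfrac12\|x\|^2 .$$
Apply (4) with $w=z$ and with $w=0$. By Lemma 3 and (2),
$$-\dot U\ge\kappa(\|x-z\|\Delta+\|x\|^2)\ge\kappa\max\{R\Delta/2,\ \|x\|^2\}, \tag{5}$$
where we used $\|x\|\ge\Delta$ and $\|x-z\|+\|x\|\ge R/2$. Therefore
$$U-\frac{R^2}4\le2\Delta+\frac32\|x\|^2\le-\frac{4+1.5R}{\kappa R}\,\dot U .$$
The left side is initially at most $U_0=2/\kappa+3/(2\kappa^2)$. Hence $U\le5R^2/4$ on $[t_1,T]$, where
$$t_1=\frac{4+1.5R}{\kappa R}\ln\frac{U_0}{R^2}.$$
By (5), also $-\dot U\ge3\kappa^2R^3/16$. Since $U\ge0$, we have $T-t_1\le7/(\kappa^2R)$, that is,
$$\kappa RT\le(4+1.5R)\ln(U_0/R^2)+7/\kappa .$$
If $R\ge1/T$, this first gives $R=O(\ln T/T)$ and then $\kappa RT\le(8+o(1))\ln T$, uniformly over the class. If $R<1/T$, the first assertion is immediate for large $T$.

In particular, $\|x\|\le1/2$ after a time $T_1$ depending only on $\kappa$. From then on, $V=f+\|x\|^2/2$ satisfies $V\le5\|x\|/4$ and $\dot V\le-\kappa\|x\|^2\le-16\kappa V^2/25$. Thus $V(T)\le2/(\kappa T)$ for $T\ge5T_1$. □

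The order $1/t$ for the objective error is implicit in the proof of [1, Corollary 2]. The new part of Theorem 1 is the bound on the distance.

## IV. SMOOTH PROBLEMS WITH PRESCRIBED TRAJECTORIES

*Definition 3:* A *piece* is a function $f_i=\varphi_i\circ q_i$, where $q_i\in C^\infty(R^n)$ is strictly convex and $\varphi_i$ is an increasing piecewise linear bijection of $R$ with finitely many breakpoints. It is *curved* on an open convex set if $\sigma\nabla^2q_i\succeq2\kappa I$ there, where $\sigma$ is the least slope of $\varphi_i$. For a finite maximum $f=\max_if_i$, the piece $f_i$ is *active* at $x$ if $f_i(x)=f(x)$.

*Lemma 4:* Let $0\in\Omega$. Let $f$ be a finite maximum of pieces, one of which is $\kappa\|x\|^2$, with $f(0)=0$. Suppose that $\|\varphi_i'(q_i)\nabla q_i\|\le M_0$ on $\Omega$ for all $i$ and both one-sided derivatives.

Let $z:[0,T]\to\Omega$ be continuous, let $0=t_0<\dots<t_N=T$, and call $[t_j,t_{j+1}]$ phase $j$. Suppose that in phase $j$ the path solves (3) for the piece $f_j$, except at finitely many times. Suppose that $c(t)=f_j(z(t))$ defines a continuous, positive, strictly decreasing function on $[0,T]$. Assume further:

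- **(A1)** $f_j(z(t))<c(t)$ for $t<t_j$ and for $t\ge t_{j+2}$. Pieces other than $f_0,\dots,f_{N-1}$ stay below $c(t)$ on the whole path.
- **(A2)** For $j\le N-2$, the function $f_j(z(t))-c(t)$ has a negative right derivative on $[t_{j+1},t_{j+2})$.
- **(A3)** If $x,y\in\Omega$ and $f(x)\le f(y)$, then either each piece active at $y$ is curved on a set containing $x$ and $y$, or $\nabla q_i(x)^T(y-x)<0$ for each piece active at $x$.

Then there are $C^\infty$ functions $f^\omega$, converging uniformly to $f$ on $\Omega$ as $\omega\downarrow0$, with the following properties.

1. For small $\omega$, $(f^\omega,\Omega)\in\mathcal P(\kappa,2M_0)$.
2. The minimizers of $f^\omega$ on $\Omega$ tend to $0$. If only $\kappa\|x\|^2$ is active at $0$, then $f^\omega=\kappa\|x\|^2$ on a fixed neighborhood of $0$ for small $\omega$.
3. The solutions of (3) for $f^\omega$ starting at $z(0)$ converge uniformly to $z$ on $[0,T]$.

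*Proof:* Let $b_i$ be the convolution of $\varphi_i^{-1}$ with an even mollifier supported in $[-\omega,\omega]$. Fix a smooth convex $\psi$ that vanishes exactly on $(-\infty,-1]$ and has $\psi(0)=1$. Define $f^\omega(x)$ as the solution $c$ of
$$\sum_i\psi\big((q_i(x)-b_i(c))/\omega\big)=1. \tag{6}$$
The sum decreases from $\infty$ to $0$ in $c$, with negative derivative wherever it is positive. Thus $f^\omega$ is well defined and smooth.

Say that piece $i$ *contributes* at $x$ if its term in (6) is positive. All pieces have $q_i(x)\le b_i(c)$, and contributing pieces have $q_i(x)>b_i(c)-\omega$. Hence $f^\omega=f+O(\omega)$, and contributing pieces satisfy $f_i(x)=f(x)+O(\omega)$. Assertion 2 follows, since $f\ge\kappa\|x\|^2$ and the mollifier preserves affine functions.

Write $\psi_i'$ for the value of $\psi'$ at the $i$th argument in (6). Differentiation gives
$$\nabla f^\omega=\sum_i\theta_i\frac{\nabla q_i}{b_i'(c)},\qquad \theta_i=\frac{\psi_i'b_i'(c)}{\sum_k\psi_k'b_k'(c)}. \tag{7}$$
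For a contributing piece, $1/b_i'(c)$ lies between slopes of $\varphi_i$ taken within $O(\omega)$ of $q_i(x)$. Compactness then gives the gradient bound.

If $f^\omega(x)\le f^\omega(y)=c$, convexity of $\psi$ gives $\sum_i\psi_i'\,(q_i(y)-q_i(x))\ge0$, with weights evaluated at $y$. Consequently,
$$\nabla f^\omega(y)^T(y-x)\ge\sum_i\frac{\theta_i}{b_i'(c)}\big[q_i(x)-q_i(y)-\nabla q_i(y)^T(x-y)\big]. \tag{8}$$
The right side is positive for $x\ne y$. Exchanging $x$ and $y$ shows that $\nabla f^\omega(x)^T(y-x)\ge0$ implies $f^\omega(x)\le f^\omega(y)$.

Suppose Definition 1, with modulus $\kappa$, fails at pairs $(x_\omega,y_\omega)$ along a sequence $\omega\to0$. Pass to a limit $(x,y)$, for which $f(x)\le f(y)$. Eventually the pieces contributing at $x_\omega$ and $y_\omega$ are active at $x$ and $y$, respectively. Under the first alternative in (A3), the right side of (8) is at least $\kappa\|x_\omega-y_\omega\|^2$. Under the second, (7) gives $\nabla f^\omega(x_\omega)^T(y_\omega-x_\omega)<0$. Both contradict the failure, so assertion 1 holds.

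The trajectories $x^\omega$ have speed at most $\operatorname{diam}\Omega$. For assertion 3 it thus suffices to show that every uniform subsequential limit $x(\cdot)$ equals $z$. Suppose they agree on $[0,\tau]$, where $t_j\le\tau<t_{j+1}$.

Since $f(z(T))<f(z(\tau))$, (8) bounds $\nabla f^\omega(y)^T(y-z(T))$ below by a positive constant for $y$ near $z(\tau)$ and small $\omega$. By Lemma 2, the speed and the rate of decrease of $f^\omega$ are then also bounded below near $z(\tau)$. Hence $f(x(t))<c(\tau)$ just after $\tau$.

For each piece active at $z(\tau)$, let $\tilde f_i$ be the smooth function obtained by extending the affine branch of $\varphi_i$ just below the level $c(\tau)$. On compact subintervals of a short interval $(\tau,\tau')$, and for small $\omega$, (7) along $x^\omega$ is a convex combination of the $\nabla\tilde f_i$.

By (A1) and (A2), only $f_j$ occurs unless $\tau=t_j>0$. In that case put $\Phi=\tilde f_{j-1}-\tilde f_j$. The gradient has the form $g=\nabla\tilde f_j+\theta\nabla\Phi$ with $\theta\ge0$, and monotonicity of $P_\Omega$ gives
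$$\nabla\Phi^Td(x^\omega,g)\le\nabla\Phi^Td(x^\omega,\nabla\tilde f_j).$$
By (A2), the right side is below a negative constant near $z(\tau)$. Since $\Phi(z(\tau))=0$, we get $\Phi(x(t))<0$ just after $\tau$, so again only $f_j$ is active there.

In both cases, $x$ and $z$ solve the same Lipschitz equation $\dot x=d(x,\nabla\tilde f_j(x))$ just after $\tau$. They therefore agree beyond $\tau$, and hence on $[0,T]$. □

## V. WORST-CASE EXAMPLES

Each example alternates two motions. In one, the projection is inactive. In the other, a constraint deflects the state away from the negative gradient, which lets it regain distance from the solution while the objective decreases.

In Sections V-A and V-B, phase $j$ follows a broken line $z_j\to z_j'\to z_{j+1}$. Given $q_j$, levels $c_j$, and slopes $\sigma_j$ and $K$, we define $\varphi_j$ by requiring $f_j(z_j)=c_j$ and $f_j(z_{j+1})=c_{j+1}$, with slope $\sigma_j$ above $q_j(z_j')$ and slope $K$ below $q_j(z_{j+1})$. The slope in between is
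$$g_j=\frac{c_j-c_{j+1}-\sigma_j\,(q_j(z_j)-q_j(z_j'))}{q_j(z_j')-q_j(z_{j+1})}. \tag{9}$$

### A. Polytope Constraints

*Theorem 2:* There is an absolute constant $c>0$ such that
$$E_x(t)\ge c\,\frac{M\ln(\lambda t)}{\gamma\lambda t}$$
whenever $\lambda t$ exceeds a threshold depending only on $\kappa$. The bound is attained by a $C^\infty$ function on a polytope of dimension $O(\kappa\lambda t)$.

*Proof:* We choose absolute constants in the following order: $\vartheta$ small, $\varepsilon\ll\vartheta^2$, $D$ large, and $B$ large. Then $K$ is any number sufficiently large in terms of these and $\kappa$. Constants in $O(\cdot)$ depend on none of these parameters. Put $\varrho=1-\vartheta$.

*Step 1) Scales and path.* Let $N_1=\lfloor K\ln K/(4B)\rfloor$ and
$$r_j=K^{-1/4}\exp(-Bj/K),\qquad c_j=\varepsilon Kr_j,\qquad 0\le j\le N_1 .$$
Continue with $r_{j+1}=\exp(\varepsilon)r_j$ until the first index $N$ with $r_N\ge1/2$. Over these indices, let $c_j$ decrease in equal steps to $c_N=c_{N_1}/2$. Then
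$$K^{-1/2}\le r_j\le1,\qquad \varepsilon\sqrt K/2\le c_j\le\varepsilon Kr_j,\qquad |\ln(r_{j+1}/r_j)|\le\varepsilon,\qquad N-N_1\le\frac{\ln K}{\varepsilon}.$$

Take an orthonormal basis $u,e_0,\dots,e_N$ of $R^{N+2}$. Set $\xi_0=e_0$ and $\xi_{j+1}=\varrho\xi_j+\sqrt{1-\varrho^2}\,e_{j+1}$, so that $\xi_j^T\xi_k=\varrho^{|j-k|}$. Define
$$z_j=r_j(\xi_j+u),\qquad \nu_j=2\xi_j-u,$$
$$\ell_j(x)=\nu_j^T(x-z_j),\qquad H_j(x)=\sqrt{r_j^2+\|x-z_j\|^2}-r_j .$$
Let $z_j'=z_j-\varepsilon r_j\nu_j$ for $j<N_1$, and $z_j'=z_j$ otherwise.

*Step 2) A convex set containing the path.* Let
$$S_k=\{z_k+v:\ 8\|v\|^2\le-r_k\nu_k^Tv\}.$$
This is the ball of center $z_k-r_k\nu_k/16$ and radius $\sqrt5\,r_k/16$, and it contains $z_k$ and $z_k'$. Let $S$ be the convex hull of $0$ and all the $S_k$. We claim that
$$\ell_j+H_j/32\le0\quad\text{on }S. \tag{10}$$

Put $s=1-\varrho^{|j-k|}$ and $\bar r=\max(r_j,r_k)$. Then $|r_j-r_k|\le s\bar r$, and
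$$\ell_j(z_k)=r_k-r_j-2sr_k,\qquad\|\nu_j-\nu_k\|^2=8s,\qquad\|z_j-z_k\|^2\le4s\bar r^2 .$$
For $x=z_k+v\in S_k$,
$$\nu_j^Tv\le-8\|v\|^2/r_k+\sqrt{8s}\,\|v\|\le-4\|v\|^2/r_k+sr_k/2 .$$
It follows that
$$\ell_j(x)\le-\frac{s\bar r}2-\frac{4\|v\|^2}{\bar r}\le-\frac{\|x-z_j\|^2}{16\bar r}.$$
Since $u^Tx\ge r_k/2$, we have $\bar r\le2(r_j+\|x-z_j\|)$. Also $H_j(x)\le\|x-z_j\|^2/(r_j+\|x-z_j\|)$. This proves (10) on $S_k$. It holds at $0$ because $\ell_j(0)=-r_j$ and $H_j(0)<r_j$, and hence on $S$ by convexity.

*Step 3) Feasible set and pieces.* For $j<N$, put
$$q_j=\ell_j+\varepsilon H_j,\qquad w_j=\frac{z_{j+1}-z_j'}{r_j}=\xi_{j+1}-\xi_j+O(\varepsilon),\qquad v_j=z_j'+Dw_j .$$
Let $\Omega$ be the convex hull of $0$ and all the points $z_j$, $z_j-\nu_j$, and $v_j$. Its diameter is at most $D_1=2D+8$. Since $\nabla q_j=\nu_j+O(\varepsilon)$ everywhere,
$$\nabla q_j^Tw_k=2(\varrho^{|k+1-j|}-\varrho^{|k-j|})+O(\varepsilon). \tag{11}$$
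The main term is $-2\vartheta$ for $k=j$ and at least $-2\vartheta+2\vartheta^2$ otherwise. The points $z_k$, $z_k'$, and $z_k-\nu_k$ have norm at most $4$. For large $D$, every generator $p\ne v_j$ of $\Omega$ therefore satisfies
$$\nabla q_j(x)^T(p-v_j)\ge1\quad\forall x. \tag{12}$$

Set $\sigma_j=2\cdot10^4\kappa r_j/\varepsilon$ and define $f_j$ by the rule preceding (9). The denominator in (9) is $(2\vartheta+O(\varepsilon))r_j$, so $g_j\le\varepsilon K/\vartheta$. For $j<N_1$, we have $\sigma_j\to0$ uniformly as $K\to\infty$, and eventually $g_j\ge\varepsilon B/(3\vartheta)$. For $j\ge N_1$, the numerator is at least $\varepsilon^2\sqrt K/(2\ln K)$, so $g_j\to\infty$. Thus, for large $B$ and $K$,
$$\max(\sigma_j,D_1^2)\le g_j\le K/2. \tag{13}$$
On the ball $\|x-z_j\|<21r_j$ we have $\nabla^2H_j\succeq10^{-4}r_j^{-1}I$, so $f_j$ is curved there. Moreover, $q_j(z_{j+1})=-(2\vartheta+O(\varepsilon))r_j$ and $c_{j+1}\le\varepsilon Kr_j$ give
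$$q_j(x)\le-3\vartheta r_j\implies f_j(x)<0. \tag{14}$$

Let $h$ be the support function of $S$. Choose a finite set $\mathcal N$, consisting of $0$ and unit vectors, such that
$$\max_{\nu\in\mathcal N}\{\nu^Tx-h(\nu)\}\ge\operatorname{dist}(x,S)-\varepsilon K^{-1/2}\quad\forall x\in\Omega .$$
Add the everywhere curved pieces
$$\bar f_\nu(x)=\kappa\|x\|^2+K(\nu^Tx-h(\nu)),\qquad\nu\in\mathcal N,$$
with $\varphi$ the identity. Let $f$ be the maximum of all the pieces. Then $f(0)=0$ by (14), and $M_0=3K$ is admissible in Lemma 4.

*Step 4) Motion.* For $j<N_1$, on $[z_j,z_j']$ we have $\nabla f_j=\mu\sigma_j\nu_j$ with $0<\mu\le1$. The point $x-\nabla f_j(x)$ lies in $[z_j,z_j-\nu_j]\subset\Omega$. The state therefore follows $[z_j,z_j']$, taking time at least $\varepsilon r_j/\sigma_j=\varepsilon^2/(2\cdot10^4\kappa)$.

On $[z_j',z_{j+1}]$, (12) and (13) give $(x-g_j\nabla q_j(x)-v_j)^T(p-v_j)\le0$ for every generator $p$. Hence $\dot x=v_j-x$, which carries the state along this segment to $z_{j+1}$. The total time satisfies
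$$T\ge c_*K\ln K/\kappa \tag{15}$$
for an absolute constant $c_*>0$.

*Step 5) Conditions (A1) and (A2).* The path lies in $S$. There $\bar f_\nu\le\kappa\|x\|^2<c_N$, and $q_j\le(1-32\varepsilon)\ell_j\le0$ by (10). Thus $f_j\le c_j<c(t)$ before phase $j$.

For $k\ge j+2$, the inequality $2a-1\le a^2$ gives
$$\ell_j(z_k')\le\ell_j(z_k)\le r_k\varrho^{2(k-j)}-r_j\le(\exp(2\varepsilon)\varrho^4-1)r_j .$$
By convexity, $q_j\le-3\vartheta r_j$ on the path after phase $j+1$. Now (14) completes (A1).

In phase $j+1$, the direction of motion is $-\nu_{j+1}$ or $w_{j+1}$. In either direction, the derivatives of $q_j$ and $q_{j+1}$ are negative and their ratio is $1+O(\vartheta)$. This follows from $\nu_j^T\nu_{j+1}=5-4\vartheta$ and (11). Since $f_j$ has slope $K$ there and $f_{j+1}$ has slope at most $K/2$, (A2) holds.

*Step 6) Condition (A3).* Suppose $f_j$ is active at $y\in\Omega$. Then $f(y)\le c_j+3D_1\sigma_j\le2\varepsilon Kr_j$. Every $x\in\Omega$ with $f(x)\le f(y)$ therefore has $\operatorname{dist}(x,S)\le3\varepsilon r_j$, and (10) gives
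$$\ell_j(x)+H_j(x)/32\le9\varepsilon r_j. \tag{16}$$
Since $f(y)\ge0$, (14) gives $q_j(y)>-3\vartheta r_j$. Together with (16) at $x=y$, this yields $H_j(y)\le256\vartheta r_j$. Hence
$$\|y-z_j\|\le28\sqrt\vartheta\,r_j,\qquad\|y\|\le1.5r_j. \tag{17}$$

Now let $f(x)\le f(y)$. The first alternative in (A3) holds unless some $f_j$ is active at $y$ with $\|x-z_j\|\ge20r_j$. Assume this, so that $\|x\|\ge18r_j>\|y\|$. We verify the second alternative.

If $f_k$ is active at $x$, then (17) applied at $x$ gives $r_k\ge12r_j$. Thus
$$q_k(y)\le q_k(0)+3\|y\|<-r_k/2<q_k(x),$$
and convexity gives $\nabla q_k(x)^T(y-x)<0$.

Suppose $\bar f_\nu$ is active at $x$. Since $x^T(y-x)<0$, it suffices to exclude $\nu^Ty\ge\nu^Tx$ when $\nu\ne0$. Comparison with $\bar f_0$ gives $\nu^Tx\ge h(\nu)$. If $\nu^Ty\ge\nu^Tx$, then $S_j\subset S$ and (17) imply
$$\frac{\sqrt5\,r_j}{32}\Big\|\nu-\frac{\nu_j}{\sqrt5}\Big\|^2\le h(\nu)-\nu^Tz_j\le\nu^T(y-z_j)\le28\sqrt\vartheta\,r_j .$$
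As $\nu^T(x-z_j)\ge0$, it follows that $\ell_j(x)\ge-O(\vartheta^{1/4})\|x-z_j\|$. But $H_j(x)\ge0.95\|x-z_j\|$. For small $\vartheta$ and $\varepsilon$, these inequalities contradict (16). Thus (A3) holds.

*Step 7) Conclusion.* Since $\|z_N\|\ge1/\sqrt2$, Lemma 4 gives a smooth problem in $\mathcal P(\kappa,6K)$ with $\|x(T)-x^*\|\ge1/2$. Choose $K$ by $c_*K\ln K=\kappa\lambda t$. By (15), we may restart the trajectory from $x(T-\lambda t)$. Lemma 1 then gives $E_x(t)\ge\alpha M/(12K)$. Finally, $K\le2\kappa\lambda t/(c_*\ln(\lambda t))$ for large $\lambda t$, and $N+2\le K\ln K$. □

### B. Box Constraints

*Theorem 3:* There are absolute constants $c,C>0$ for which the following statements hold, with $f$ of class $C^\infty$ and $\Omega$ a box.

1. If $\lambda t$ exceeds a threshold depending only on $\kappa$, then some problem in $\mathcal P(\gamma,M)$ has a trajectory with
$$\|x(t)-x^*\|\ge\frac{cM}{\gamma\lambda t},\qquad f(x(t))-f(x^*)\ge\frac{cM^2}{\gamma\lambda t}.$$
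2. Let $\alpha\delta$ exceed a threshold depending only on $\kappa$, and let $T>0$. Then some problem whose gradient is strongly pseudomonotone with modulus $\gamma$ satisfies $f(x)-f(x^*)\le\delta\|x-x^*\|^2$ on $\Omega$ and has a nonconstant trajectory with
$$\|x(t)-x^*\|\ge\tfrac13\|x(0)-x^*\|\exp(-C\gamma\lambda t/\delta),\qquad0\le t\le T.$$

*Proof:* Let $\varepsilon$ be a small absolute constant, let $K$ be large in terms of $\varepsilon$ and $\kappa$, and let $N$ be arbitrary. Put
$$\Lambda=\max(1,2\kappa),\quad\eta=\frac{12\Lambda}{\varepsilon K}\le\varepsilon,\quad r_j=e^{-\eta j},\quad c_j=\varepsilon Kr_j^2,\quad\Omega=\prod_{j=0}^N[0,r_j].$$
Let $\varepsilon'=\varepsilon$ if $2\kappa\le\varepsilon$, and $\varepsilon'=0$ otherwise. With coordinate vectors $e_j$ and $z_0=e_0/2$, define
$$p_j=2r_{j+1}e_{j+1}-24z_j,\qquad z_j'=z_j+\varepsilon'(p_j-z_j),\qquad z_{j+1}=\tfrac12(z_j'+r_{j+1}e_{j+1}).$$
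By induction, $z_j$ is supported on coordinates $0,\dots,j$, and $1/4\le\|z_j\|^2/r_j^2\le1/3+O(\varepsilon)$. Thus $\|p_j\|\le15r_j$, and $r_j/5\le\|z(t)\|\le r_j$ in phase $j$.

Take $L_j(x)=-p_j^Tx$, $q_j=\|x\|^2/2+L_j$, and $\sigma_j=2\kappa$. Direct calculation gives
$$L_j(z_j)\ge6r_j^2,\qquad L_j(z_{j+1})\ge(2-O(\varepsilon))r_j^2,\qquad3r_j^2\le q_j(z_j')-q_j(z_{j+1})\le6r_j^2. \tag{18}$$
Since $12\Lambda r_j^2\le c_j-c_{j+1}\le24\Lambda r_j^2$, (9) gives $\Lambda\le g_j\le8\Lambda$. Let $f$ be the maximum of the $f_j$ and $\kappa\|x\|^2$. All pieces are curved everywhere, so (A3) holds.

*Motion.* If $\varepsilon'>0$, the projection is inactive on $[z_j,z_j']$, because $z_j+a(p_j-z_j)\in\Omega$ for $0\le a\le1/25$. There $\dot x=2\kappa(p_j-x)$, and the segment takes time at least $\varepsilon/(2\kappa)$. On $[z_j',z_{j+1}]$, the inequality $g_j\ge1$ gives $\dot x=r_{j+1}e_{j+1}-x$, and the segment takes time $\ln2$. In all cases, a phase lasts at least $\varepsilon\Lambda/(4\kappa)$.

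*Conditions (A1) and (A2).* After phase $j$, coordinates $0,\dots,j+1$ of $z(t)$ are those of $\mu(t)z_{j+1}$, with $\mu$ decreasing. Hence $L_j(z(t))=\mu(t)L_j(z_{j+1})$. On the two segments of phase $j+1$, (18) gives, respectively,
$$\nabla q_j^T(p_{j+1}-x)\le-(50-O(\varepsilon))r_j^2,$$
$$\nabla q_j^T(r_{j+2}e_{j+2}-x)\le r_j^2/4-L_j(x)\le-r_j^2/2 .$$
The corresponding derivatives of $f_{j+1}$ are $O(\Lambda r_j^2)$. So (A2) holds for large $K$.

After phase $j+1$ we have $\mu\le1/2$. Thus $q_j\le q_j(z_{j+1})-r_j^2/3$, and $f_j<0$. The same conclusion holds whenever $\|x\|\le r_j/20$.

For $k<j$, we have $z_j^Tz_k\le2^{k-j}\|z_k\|^2$, and coordinate $k+1$ of $z_j$ is at most $2^{k+1-j}r_{k+1}$. Hence $L_j\le(4+O(\varepsilon))r_j^2$ at $z_k$ and $z_k'$. By convexity and (18), at times $t<t_j$ in phase $i<j$,
$$f_j(z(t))\le c_j+\kappa\max(0,\ r_i^2-3r_j^2)<c(t).$$
Indeed, when the maximum is positive, the middle expression is at most $(\varepsilon K/3+\kappa)r_i^2<c_{i+1}$. Also $\kappa\|z(t)\|^2<c(t)$. This proves (A1).

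*Bounds on $f$.* Where the slope of $\varphi_j$ exceeds $2\kappa$, we have $\|\nabla q_j\|=\|x-p_j\|\le\|z_j-p_j\|\le16$. Elsewhere $\|\nabla f_j\|\le2\kappa(\sqrt K+15)$, since $\sum r_j^2\le K$. Thus $M_0=16K$ is admissible.

If $f_j(x)>0$, then $r_j\le20\|x\|$, so
$$f_j(x)\le(400\varepsilon K+601\kappa)\|x\|^2\le K\|x\|^2/2 .$$

Lemma 4 now gives a smooth problem in $\mathcal P(\kappa,32K)$ with $x^*=0$ and $0\le f^\omega\le K\|x\|^2$. At most $4\kappa t/(\varepsilon\Lambda)$ phases are completed by time $t$. Since $N$ is arbitrary, we obtain on any prescribed time interval
$$\|x(t)\|\ge\tfrac16e^{-C\kappa t/K},\qquad f^\omega(x(t))\ge\tfrac12\varepsilon Ke^{-2C\kappa t/K},$$
with $C=48/\varepsilon^2$ and $\|x(0)\|=1/2$. Apply Lemma 1 with $K=\kappa\lambda t$ for statement 1, and with $K=\alpha\delta$ for statement 2. □

Theorems 1–3 give the following result.

*Corollary 1:* If $\lambda t$ exceeds a threshold depending only on $\alpha\gamma$, then, with absolute implied constants,
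$$E_x(t)=\Theta\Big(\frac{M\ln(\lambda t)}{\gamma\lambda t}\Big),\qquad E_f(t)=\Theta\Big(\frac{M^2}{\gamma\lambda t}\Big).$$

*Remark 2:* The horizon $T$ in Theorem 3 is arbitrary. Hence, when $\alpha\delta$ is large in terms of $\kappa$, no dimension-free exponential estimate can improve the rate $\alpha\gamma\lambda/(1+2\alpha\delta)$ of [1, Theorem 3] by more than an absolute factor.

### C. A Fixed Number of Neurons

The preceding examples use more neurons as $t$ grows. Algebraic worst-case decay persists when their number is fixed.

*Theorem 4:* Let $p\ge1$ be an integer. There is a constant $c>0$ such that, for all sufficiently large $\lambda t$, some $C^\infty$ problem in $\mathcal P(\gamma,M)$ on a box in $R^{5p+7}$ has a trajectory with
$$\|x(t)-x^*\|\ge c\,\frac M\gamma\,(\lambda t)^{-1-5/p}.$$
Both $c$ and the threshold for $\lambda t$ depend only on $p$ and $\kappa$.

*Proof:* Write $x=(s,h)\in R^k\times R^m$, with $k=p+2$ and $m=4p+5$. Fix $B$ large in terms of $p$ and $\kappa$, and let $\eta\to0$. Constants in $O(\cdot)$ may depend on $p$ and $\kappa$, and those in $O_B(\cdot)$ also on $B$. Put
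$$\varepsilon=B\eta^{1/4},\quad\mu=\varepsilon^2/8,\quad\tau=\eta^2/8,\quad\theta=B\eta,\quad\Omega=[0,2]^k\times[-3/\tau,3/\tau]^m .$$

For $N$ of order $\eta^{-(p+1)}$, choose unit vectors $a_0,\dots,a_N\in R^k$ and $u_0,\dots,u_N\in R^m$ as follows.

- The $a_j$ are pairwise at least $\eta$ apart, have all coordinates at least $1/(2\sqrt k)$, and satisfy $\|a_{j+1}-a_j\|=O(\eta)$.
- The $u_j$ are pairwise at least $\varepsilon$ apart.

To obtain them, traverse a grid in a small cube tangent to the sphere by steps between neighboring points, and lift it orthogonally to the sphere. There are enough $u_j$ because $m-1=4(p+1)$.

Each phase has a quadratic $q(x)=G^T(x-\bar z)+\kappa\|x-\bar z\|^2$, where $\bar z$ is its initial point. For $j=1,\dots,N-1$, two phases occur in succession.

*Phase $\mathrm I_j$* starts at $(a_j,(1-\mu)u_{j-1})$. Put $b_j=u_j-(1-\mu)u_{j-1}$ and
$$G=(B\tau^{-2}a_j,\ -Ab_j),\qquad A=\frac{2\kappa}{1-e^{-2\kappa\tau}}=\frac{1+o(1)}\tau .$$
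With $t$ measured from the start of the phase, (3) for $q$ gives $\dot s=-s$ and $\dot h=Ae^{-2\kappa t}b_j$. At time $\tau$, the state is $(e^{-\tau}a_j,u_j)$.

*Phase $\mathrm{II}_j$* starts there. Put $v_j=(a_{j+1}-e^{-\tau}a_j,\ -\mu u_j)$ and $G=-v_j/\theta$. The $s$-component of $G$ is $O(1/B)$ and its $h$-component is $o(1/\tau)$, so the projection is inactive. Thus $\dot x=e^{-2\kappa t}v_j/\theta$, and the state reaches $(a_{j+1},(1-\mu)u_j)$ after time $(1+o(1))\theta$.

Along the whole path, $1/2\le\|s\|\le1$ and $\|h\|\le1$. Call a point *remote* from a phase if it is $0$ or belongs to a phase that is neither that phase nor adjacent to it.

For the quadratic of $\mathrm I_j$, on the path and at $0$,
$$q=B\tau^{-2}(a_j^Ts-1)+O(1/\tau).$$
Its value at the end of the phase is $q_{\rm end}=(-B+O(1))/\tau$. At remote points, $a_j^Ts\le1-4\tau$, so $q\le q_{\rm end}-1/\tau$. Moreover,
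$$a_j^T(a_j-e^{-\tau}a_{j-1})\ge4\tau,\qquad a_j^T(a_{j+1}-e^{-\tau}a_j)\le-3\tau .$$
Hence $q$ increases during the preceding phase, and $\dot q\le-1/(\tau\theta)$ during the following one.

For the quadratic of $\mathrm{II}_j$, on the path and at $0$,
$$q=(\mu/\theta)(u_j^Th-1)+O(1),\qquad\mu^2/\theta=B^3/64 .$$
Here $q_{\rm end}=-B^3/64+O(1)$. At remote points, $u_j^Th\le1-4\mu$, so $q\le q_{\rm end}-1$. Since $u_j^Tb_j\ge4\mu$ and $u_j^Tb_{j+1}\le-3\mu$, the function $q$ increases during the preceding phase, and $\dot q\le-1/\tau$ during the following one.

Define $c(t)$ by $\dot c=\dot q$ in each phase and $c(T)=2\kappa+1$ at the final time. Then $c(t)<C_1N/\tau$ for some $C_1=O_B(1)$. Also $|\dot c|$ is $O_B(\tau^{-2})$ in phases I and $O_B(1/\eta)$ in phases II.

Give each phase the piece $\varphi\circ q$ that equals $c(t)$ during that phase and has slope $1$ above $q_{\rm end}$. Below $q_{\rm end}$, use slope $C_1N$ for phases I and $C_1N/\tau$ for phases II. Add the piece $\kappa\|x\|^2$, which is at most $2\kappa$ on the path.

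The preceding estimates show that $q\le0$ before its own phase and that its piece is negative at remote points. This gives (A1) and $f(0)=0$. The bounds on $\dot q$ and $\dot c$ give (A2), since $N\to\infty$. All pieces are curved everywhere, which gives (A3).

On $\Omega$, $\|\nabla q\|$ is $O_B(\tau^{-2})$ for phases I and $O_B(\tau^{-1})$ for phases II. Hence
$$M_0=O_B(N/\tau^2)=O_B(\eta^{-p-5}),\qquad T\ge c_2\eta^{-p},$$
with $c_2>0$ independent of $\eta$. By Lemma 4, a smooth problem has a trajectory that stays at distance at least $1/4$ from its solution until time $T$. Choose $\eta$ by $c_2\eta^{-p}=\lambda t$ and apply Lemma 1. □

## VI. CONCLUDING REMARKS

For bounded strongly pseudomonotone gradients and feasible initial states, the dimension-free estimate $O(t^{-1/2})$ of [1] improves to $O(\ln t/t)$ and no further. The worst-case objective error has exact order $1/t$. Tuning $\alpha$ changes neither order, and no estimate depending only on $\alpha,\lambda,\gamma,M$ can be exponential even for twelve neurons with box constraints.

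The logarithmic lower bound uses polytopes of growing dimension. We have not determined whether the logarithm occurs on boxes. The exact exponent in a fixed dimension also remains open. In dimension $5p+7$, Theorems 1 and 4 place it between $1$ and $1+5/p$.

## REFERENCES

[1] X. Hu and J. Wang, "Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, pp. 1487–1499, 2006.

[2] Y. Xia, H. Leung, and J. Wang, "A projection neural network and its application to constrained optimization problems," *IEEE Trans. Circuits Syst. I*, vol. 49, no. 4, pp. 447–458, 2002.

[3] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differ. Equ.*, vol. 30, no. 9, 1994.

[4] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *J. Optim. Theory Appl.*, vol. 119, no. 2, pp. 235–259, 2003.

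[5] Y. Xia and G. Feng, "On convergence rate of projection neural networks," *IEEE Trans. Autom. Control*, vol. 49, pp. 91–96, 2004.

[6] R. May, "On the convergence of the continuous gradient projection method," arXiv:1808.07705, 2018.

[7] N. T. T. Ha, J. J. Strodiot, and P. T. Vuong, "On the global exponential stability of a projected dynamical system for strongly pseudomonotone variational inequalities," *Optim. Lett.*, vol. 12, no. 7, pp. 1625–1638, 2018.

[8] F. Lara, R. T. Marcavillaca, and P. T. Vuong, "Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions," arXiv:2410.03534, 2024.

[9] J. Matos Ascona, J. C. Huaccha Neyra, L. Santa Cruz Calderón, and H. López-Lázaro, "First-order characterizations of strong quasiconvexity with the exact modulus," arXiv:2611.17477, 2026.

[10] P. T. Kha and P. D. Khanh, "Variational inequalities governed by strongly pseudomonotone operators," arXiv:1807.11292, 2018.

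[11] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. Int. Conf. Mach. Learn.*, 2013.

[12] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. Conf. Learn. Theory*, 2019.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[14] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, pp. 553–603, 2022.
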